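# A Short Proof of the Limit Theory for the Projected Test of Essential Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mao and Song (2026) test for essential heterogeneity in the marginal treatment effects model with a projected kernel statistic. Their main theorem gives its null distribution, its consistency and its local power. We give a short, self-contained proof of that theorem. A Taylor expansion around the estimator produces a linear term that the sample projection removes exactly. One discretization bound then handles both the estimated scores and the estimated propensity score inside the kernel. The proof uses no U-statistic theory, no derivative of the kernel and no third derivative of the residual. We also give short proofs of their bootstrap theorem and of the sharpness of the tested restriction.

**Keywords:** Marginal treatment effects; Specification testing; Generated regressors; Reproducing kernel Hilbert space; Multiplier bootstrap

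## 1 Introduction

An instrumental variables estimate need not generalize beyond the compliers when people choose treatment on the basis of unobserved gains. Li, Mao and Song (2026) (hereafter LMS) test for such essential heterogeneity without additive separability. Their Theorem 3.2 describes the test statistic under the null, under fixed alternatives and under local alternatives.

Our first contribution is a simpler proof of that theorem. The original argument goes through four lemmas and expands the residuals, the scores, the kernel and the projection coefficients separately. It then uses degenerate U-statistics for the null, a Hoeffding projection for consistency, and a Hilbert-space limit with eigenvalue perturbation for local power. We use one elementary lemma and one expansion, which covers the null and the local alternatives together. Consistency follows from the law of large numbers.

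Our second contribution is to shorten the proofs of two companion results, the sharpness of the affine restriction (their Proposition 2.1) and the validity of the bootstrap (their Theorem 3.3). Neither is needed for the main theorem.

The obstacle in the main theorem is that the estimator enters both the residuals and the weights attached to them. For the residuals, we expand around the estimate. The linear term then lies in the span of the estimated scores, so the sample projection removes it with no error. For the weights, we stack the kernel feature and the score into one vector. The statistic is the squared norm of a linear map applied to a weighted sum of these vectors. The map only has to be consistent, and the sum is controlled on a single finite net.

**Related literature:** Heckman, Schmierer and Urzua (2010) proposed the standard test, and Escanciano (2024) developed Neyman-orthogonal kernel tests. Apart from LMS, three papers are closest to our argument. Sant'Anna and Song (2019) project indicator weights that contain a root-$n$ estimated propensity score. Li and Song (2025, Theorem 5) move the projection onto the residuals and find an estimation effect of second order. Escanciano (2026) obtains null and local limits from one Hilbert-space expansion, using cross-fitting. In the last two papers the kernel's argument is observed.

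Our tools are classical. Lemma S1.1 is an elementary version of the usual equicontinuity argument (van der Vaart, 1998, Chapter 19), proved by symmetrization and Khintchine's inequality (Ledoux and Talagrand, 1991). The use of two bootstrap replicates follows Hoeffding (1952) and Bücher and Kojadinovic (2019). From LMS we keep the description of the limit as a squared Gaussian norm, the identification of its eigenvalues, and the observationally equivalent model behind sharpness. None of their results is assumed.

**Organization of the paper:** Section 2 recalls the model and the restriction. Section 3 states the main theorem and the bootstrap theorem, and Section 4 concludes. Supplement S1 contains the proofs. Supplement S2 treats estimated kernel scales and the scope of the consistency claim.

## 2 Testing Framework

### 2.1 The MTE Model

We observe $Y=DY(1)+(1-D)Y(0)$, the treatment $D$, and $Z=(X,Z_0)$, where $X$ holds the covariates and $Z_0$ the excluded instruments. Write $P=P(Z)=\Pr(D=1\mid Z)$. The following combines Assumptions 2.1–2.3 of LMS.

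**Assumption 2.1.** The potential outcomes do not depend on $Z_0$, and $(Y(0),Y(1),U_D)$ is independent of $Z_0$ given $X$. Moreover, $D=\mathbf 1\{P\ge U_D\}$ with $U_D\mid X\sim\mathrm{Uniform}[0,1]$.

Given $Z$, the outcome is a function of $P$ and of a triple whose law depends only on $X$. Hence
$$\mathbb E[Y\mid Z]=\mathbb E[Y\mid X,P].\tag{2.1}$$
Let $\mathrm{MTE}(x,u)=\mathbb E[Y(1)-Y(0)\mid X=x,U_D=u]$. The null $H_0$ of no essential heterogeneity says that, up to null sets, this function does not depend on $u$.

### 2.2 The Testable Restriction

**Proposition 2.1** (LMS, Proposition 2.1). *Let Assumption 2.1 hold, let $\mathbb E[|Y(0)|+|Y(1)|\mid X]<\infty$, and let $P$ be continuously distributed given $X$.*

*(i) (Necessity) $H_0$ implies $\mathbb E[Y\mid X,P]=\mathbb E[Y(0)\mid X]+P\,\mathbb E[Y(1)-Y(0)\mid X]$.*

*(ii) (Sharpness) Suppose $\mathbb E[Y\mid X,P]=a(X)+P\,b(X)$. Then there are potential outcomes which, with the same $Z$ and $U_D$, satisfy Assumption 2.1 and $H_0$ and generate the same law of $(Y,D,Z)$.*

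Since $Z$ and $U_D$ are unchanged, any support condition on $P$ carries over to the new model.

The test uses parametric models $\mu_d(X;\beta_d)$ for $\mathbb E[Y(d)\mid X]$ and $P(Z;\gamma)$ for $P$. With $\theta=(\beta_0,\beta_1,\gamma)\in\Theta\subset\mathbb R^\ell$, the residual is
$$\varepsilon_\theta=Y-\mu_0(X;\beta_0)-P(Z;\gamma)\,[\mu_1(X;\beta_1)-\mu_0(X;\beta_0)].$$
The tested restriction is $\mathbb E[\varepsilon_{\theta_0}\mid W]=0$, where $W=(X,P)$.

## 3 Testing Procedure

### 3.1 The Projected Statistic

The observations are i.i.d., and $\hat\theta\in\Theta$ is an estimator with probability limit $\theta^*$. Let $k$ be a reproducing kernel with Hilbert space $\mathcal H$. The score and the kernel feature are
$$g_\theta=\nabla_\theta\varepsilon_\theta,\qquad \phi_\theta=k\big((X,P(Z;\gamma)),\cdot\big)\in\mathcal H.$$
Both are functions of $Z$. We write $\hat\varepsilon,\hat g,\hat\phi$ for values at $\hat\theta$, and $\varepsilon,g,\phi$ for values at $\theta^*$.

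Let $\hat{\mathbf g}$ be the matrix with rows $\hat g_i^\top$, let $\hat{\boldsymbol\Pi}=\mathbf I-\hat{\mathbf g}(\hat{\mathbf g}^\top\hat{\mathbf g})^{-1}\hat{\mathbf g}^\top$, and let $\hat{\mathbf K}_{ij}=\langle\hat\phi_i,\hat\phi_j\rangle$. The statistic, denoted $n\hat T^2_{np}(\hat\theta_n)$ by LMS, is
$$Q_n=n^{-1}\,\hat{\boldsymbol\varepsilon}^\top\hat{\boldsymbol\Pi}\hat{\mathbf K}\hat{\boldsymbol\Pi}\,\hat{\boldsymbol\varepsilon}.\tag{3.1}$$

**Assumption 3.1.** (i) $\Theta$ is compact and convex. (ii) Under the null and the local alternatives, $\theta^*=\theta_0$ and $\|\hat\theta-\theta_0\|=o_p(n^{-1/4})$. (iii) The first stage is correct: $P(Z;\gamma^*)=P$ a.s.

**Assumption 3.2.** (i) $\varepsilon_\theta$ is twice continuously differentiable, and the suprema over $\Theta$ of $|\varepsilon_\theta|$, $\|\nabla\varepsilon_\theta\|$ and $\|\nabla^2\varepsilon_\theta\|$ have finite fourth moments. (ii) $P(Z;\cdot)$ has a square-integrable Lipschitz constant $\lambda(Z)$. (iii) $\Gamma=\mathbb E[gg^\top]$ is nonsingular. (iv) $k$ is bounded, Lipschitz and integrally strictly positive definite. The last property means that $\mathbb E[a(W)k(W,\cdot)]\ne0$ for every nonzero $a(W)\in L^2$.

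Define the projected feature and the associated operator by
$$\Phi=\phi-g^\top\Gamma^{-1}\mathbb E[g\phi],\qquad C=\mathbb E[\varepsilon^2\,\Phi\otimes\Phi].$$
With primes marking an independent copy, put $\tilde k_p=\langle\Phi,\Phi'\rangle$ and $\tilde h_p=\varepsilon\,\tilde k_p\,\varepsilon'$.

The local alternatives are $H_{1n}:\mathbb E[\varepsilon\mid W]=R/\sqrt n$, where $R=R(W)$ and $\mathbb ER^4<\infty$. They perturb a null model in the following sense. The law of $Z$ is fixed, $\mathbb E\varepsilon^4$ stays bounded, and $\mathbb E[\varepsilon^2\Phi\otimes\Phi]$ converges in trace norm to its null value. In this case $C$ and $\tilde h_p$ refer to the null model.

**Theorem 3.1** (LMS, Theorem 3.2). *Let Assumptions 2.1, 3.1 and 3.2 hold.*

*(i) (Null distribution) If $\mathbb E[\varepsilon\mid X,P]=0$, then $Q_n\to_d\sum_j\mu_jA_j^2$. Here the $\mu_j$ are the eigenvalues of $\tilde h_p$ and the $A_j$ are independent standard normals.*

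*(ii) (Consistency) Under a fixed alternative, suppose that no $v\in\mathbb R^\ell$ satisfies $\mathbb E[\varepsilon\mid W]=v^\top g$ a.s. Then $\Pr(Q_n>t)\to1$ for every $t$.*

*(iii) (Local power) Under $H_{1n}$, with $\sqrt n\,\mathbb E[\varepsilon\mid Z]\to R$ in $L^2$,*
$$Q_n\to_d\sum_j\mu_jA_j^2+2B_p+\mathbb E[R\,\tilde k_p\,R'],$$
*where $B_p$ is centered normal with variance $\langle Cm,m\rangle$ and $m=\mathbb E[R\Phi]$.*

**Remark 3.1** (Comparison of hypotheses). LMS also require a third derivative, an interior $\theta_0$, a moment condition on $\tilde h_p$ and a rate $O_p(n^{-\alpha})$ with $\alpha>1/4$. We need none of these. We have written out three conventions that they use outside the statement of their theorem.

- Their kernel is Gaussian. Assumption 3.2(iv) covers it, and also the Laplacian kernel. Section S2.1 covers the median rule for the scale.
- They maintain a correct first stage (their Remark 2.1), and their proofs of all three parts use it. Without it part (ii) is false, as Example 1 shows.
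- Their proof of part (iii) holds the law of $Z$ and the covariance operator of the centered residual fixed in $n$. This is a special case of our local sequences.

**Remark 3.2** (Directional statistic). Statistic (3.1) conditions on $(X,P)$. If $X$ is dropped from $W$ and from $\phi_\theta$, the proofs of (i) and (iii) are unchanged. So is the proof of (ii), provided $\mathbb E[\varepsilon\mid Z]$ is a function of $P$. Example 2 shows that this proviso cannot be omitted.

### 3.2 Bootstrap Critical Values

Let $V_i^b$, for $i\le n$ and $b\le B$, be i.i.d. with mean zero and variance one, independent of the data. Let $Q_n^b$ be (3.1) with $V_i^b\hat\varepsilon_i$ in place of $\hat\varepsilon_i$. The test rejects when $Q_n$ exceeds the empirical $(1-\alpha)$ quantile $c^*_{B,\alpha}$ of $Q_n^1,\dots,Q_n^B$.

**Theorem 3.2** (LMS, Theorem 3.3). *Let $\alpha\in(0,1)$ and $n,B\to\infty$. In the setting of Theorem 3.1(i), $c^*_{B,\alpha}$ converges in probability to the $(1-\alpha)$ quantile of $\sum_j\mu_jA_j^2$. If this limit law is nondegenerate, the rejection probability tends to $\alpha$. In the setting of Theorem 3.1(ii), it tends to one.*

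## 4 Conclusion

The limit theory of the projected test rests on the identity $\hat{\boldsymbol\Pi}\hat{\mathbf g}=0$ and on Hölder continuity of the weights in the parameter. The treatment model enters the proof only through (2.1). The argument therefore applies to other smooth parametric regressions with an estimated conditioning variable, whenever the regression function depends on the regressors only through that variable.

## S1 Proofs

We write $\mathbb E_n$ for the sample average and use two textbook limit theorems. The first is the law of large numbers for i.i.d. integrable elements of a separable Hilbert space. The second is the Lindeberg–Feller theorem in the following form. Take a triangular array of centered random vectors, i.i.d. within rows, with convergent covariances and uniformly integrable squared norms. Then the row sums divided by $\sqrt n$ are asymptotically normal with the limiting covariance.

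### S1.1 Proof for Section 2

**Proof of Proposition 2.1.** We condition on $X$ throughout and suppress it.

*Part (i).* Since $Y=Y(0)+D\,(Y(1)-Y(0))$, independence gives $\mathbb E[Y\mid P]=\mathbb EY(0)+\int_0^P\mathrm{MTE}(u)\,du$. Under $H_0$ the integrand equals $\mathbb E[Y(1)-Y(0)]$.

*Part (ii).* Let $F$ be the distribution function of $P$, and put $S=F(P)$ and $T=F(U_D)$. Then $S$ is uniform and independent of $(Y(0),Y(1),T)$. As $F$ is monotone and $S\ne T$ a.s., we have $D=\mathbf 1\{T\le S\}$ a.s.

Put $\delta=Y(1)-Y(0)-b$. Then $D\delta=Y-Y(0)-bD$ has the constant conditional mean $a-\mathbb EY(0)$ given $P$, and hence given $S$. Thus $s\mapsto\mathbb E[\delta\mathbf 1\{T\le s\}]$ is constant almost everywhere on $[0,1)$, and everywhere on it by right continuity. It follows that $\mathbb E[\delta\mid T]=0$ on $\{0<T<1\}$.

On $\{T=0\}$ we have $D=1$, and we redefine $Y(0)$ as $Y(1)-b$. On $\{T=1\}$ we have $D=0$, and we redefine $Y(1)$ as $Y(0)+b$. This preserves $Y$ and Assumption 2.1, and now $\mathbb E[\delta\mid T]=0$ a.s.

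Finally, draw $(\tilde Y(0),\tilde Y(1))$ from the conditional law of the redefined pair given $T$, using randomness independent of $(Z,U_D)$. Assumption 2.1 holds for the new pair, and $\mathbb E[\tilde Y(1)-\tilde Y(0)\mid U_D]=b$, which is $H_0$. The joint law of the pair, $T$ and $Z$ is unchanged, and these variables determine $(Y,D,Z)$. ∎

### S1.2 Proof for Section 3

Stack $f_\theta=(\phi_\theta,g_\theta)\in\mathcal H\oplus\mathbb R^\ell$, a separable space because $k$ is continuous. Since $k$ is Lipschitz,
$$\|k(w,\cdot)-k(w',\cdot)\|^2=k(w,w)-2k(w,w')+k(w',w')\le2\,\mathrm{Lip}(k)\,\|w-w'\|.$$
So $\phi_\theta$ is Hölder of order $1/2$ in $\theta$, with a constant proportional to $\lambda(Z)^{1/2}\in L^4$. The score $g_\theta$ is Lipschitz on the bounded set $\Theta$, with a constant in $L^4$. Hence some $M=M(Z)$ with $\mathbb EM^4<\infty$ satisfies, for all $\theta,\theta'\in\Theta$,
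$$\|f_\theta\|\le M,\qquad\|\nabla^2\varepsilon_\theta\|\le M,\qquad\|f_\theta-f_{\theta'}\|\le M\|\theta-\theta'\|^{1/2}.\tag{S.1}$$

For a scalar function $a\in L^2$ of the observation and any random $\hat a_1,\dots,\hat a_n$,
$$\mathbb E_n(\hat a-a)^2\to_p0\quad\Longrightarrow\quad\mathbb E_n[\hat a\hat f]\to_p\mathbb E[af].\tag{S.2}$$
This follows from $\|\hat a\hat f-af\|\le|\hat a-a|M+|a|M\|\hat\theta-\theta^*\|^{1/2}$, the Cauchy–Schwarz inequality and the law of large numbers. Under $H_{1n}$ we apply (S.2) only to functions $a$ of $Z$, whose law is fixed.

Define linear maps from $\mathcal H\oplus\mathbb R^\ell$ to $\mathcal H$ by
$$L(h,x)=h-x^\top\Gamma^{-1}\mathbb E[g\phi],\qquad\hat L(h,x)=h-x^\top(\mathbb E_n[\hat g\hat g^\top])^{-1}\mathbb E_n[\hat g\hat\phi].$$
Then $Lf=\Phi$. Applying (S.2) to the coordinates of $\hat g$ shows that $\hat L$ exists with probability tending to one and that $\hat L\to_pL$ in operator norm. For every $\mathbf e\in\mathbb R^n$, the definition of $\hat{\boldsymbol\Pi}$ gives $\sum_i(\hat{\boldsymbol\Pi}\mathbf e)_i\hat\phi_i=\hat L\sum_ie_i\hat f_i$. Therefore
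$$n^{-1}\mathbf e^\top\hat{\boldsymbol\Pi}\hat{\mathbf K}\hat{\boldsymbol\Pi}\mathbf e=\big\|\hat L\,\sqrt n\,\mathbb E_n[e\hat f]\big\|^2.\tag{S.3}$$

**Lemma S1.1.** *Let $\eta$ be a function of the observation, possibly depending on $n$, with $\mathbb E[\eta\mid Z]=0$ and $\mathbb E\eta^4$ bounded. If $\|\hat\theta-\theta^*\|=o_p(n^{-1/4})$, then $\sqrt n\,\mathbb E_n[\eta(\hat f-f)]\to_p0$.*

**Proof.** With probability tending to one, $\hat\theta$ lies in $\{\theta\in\Theta:\|\theta-\theta^*\|\le n^{-1/4}\}$. This set contains an $n^{-2}$-net $N$ with $|N|\le(3n^2)^\ell$. By (S.1), moving $\hat\theta$ to the nearest point of $N$ changes the sum by at most $n^{-1/2}\mathbb E_n[|\eta|M]=o_p(1)$. It remains to bound the maximum over $N$.

Let $s_i$ be independent random signs and $\zeta_i$ independent standard normals. For fixed vectors $x_i$ in a Hilbert space and even $q$,
$$\mathbb E\Big\|\sum_is_ix_i\Big\|^q\le\mathbb E\Big(\sum_i\zeta_i\|x_i\|\Big)^q=c_q^q\Big(\sum_i\|x_i\|^2\Big)^{q/2},\qquad c_q^q=\mathbb E\zeta_1^q.\tag{S.4}$$
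To see the inequality, expand both powers and use $0\le\mathbb E[s_{i_1}\cdots s_{i_q}]\le\mathbb E[\zeta_{i_1}\cdots\zeta_{i_q}]$.

For $\theta\in N$, the variable $\xi_\theta=\eta(f_\theta-f)$ is centered and $\|\xi_\theta\|\le n^{-1/8}|\eta|M$. Hence
$$\mathbb E\max_{\theta\in N}\|\sqrt n\,\mathbb E_n\xi_\theta\|\le2\,\mathbb E\max_{\theta\in N}\|\sqrt n\,\mathbb E_n[s\,\xi_\theta]\|\le2c_q\,|N|^{1/q}\,n^{-1/8}\,(\mathbb E[\eta^2M^2])^{1/2}.$$
For the first inequality, subtract an independent copy of the sample by Jensen's inequality, and attach signs to the symmetric differences. For the second, bound the maximum by the $q$-th root of the sum of $q$-th powers, and apply Jensen's inequality and (S.4) given the data. With $q=32\ell$ the right side is $O(n^{-1/16})$. ∎

**Proof of Theorem 3.1.** Put $r=\mathbb E[\varepsilon\mid Z]$ and $\eta=\varepsilon-r$. By (2.1) and Assumption 3.1(iii), $r=\mathbb E[\varepsilon\mid X,P]$. Part (i) is therefore the case $r=R=0$ of part (iii), which we prove in Steps 1 and 2.

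*Step 1: Expansion.* Let $e_i=\hat\varepsilon_i-\hat g_i^\top(\hat\theta-\theta_0)$. Since $\hat{\boldsymbol\Pi}\hat{\mathbf g}=0$, the quadratic form (S.3) at this $\mathbf e$ is exactly $Q_n$. Taylor's formula around $\hat\theta$ gives $|e_i-\varepsilon_i|\le M_i\|\hat\theta-\theta_0\|^2$. Thus $\hat R=\sqrt n\,(e-\eta)$ satisfies
$$|\hat R-R|\le|\sqrt n\,r-R|+M\sqrt n\,\|\hat\theta-\theta_0\|^2,$$
and so $\mathbb E_n(\hat R-R)^2\to_p0$. By Lemma S1.1 and (S.2),
$$\sqrt n\,\mathbb E_n[e\hat f]=\sqrt n\,\mathbb E_n[\eta\hat f]+\mathbb E_n[\hat R\hat f]=\sqrt n\,\mathbb E_n[\eta f]+\mathbb E[Rf]+o_p(1).$$
The first term on the right has bounded second moment, so we may replace $\hat L$ by $L$ in (S.3). This gives
$$Q_n=\|G_n+m\|^2+o_p(1),\qquad G_n=\sqrt n\,\mathbb E_n[\eta\Phi].\tag{S.5}$$

*Step 2: The limit.* Both $\eta$ and $r$ are bounded in $L^4$, and $\|\Phi\|^4$ is integrable with a fixed law. By the Cauchy–Schwarz inequality, $\eta^2\|\Phi\|^2$ and $r^2\|\Phi\|^2$ are uniformly integrable. As $r\to_p0$, the covariance $\mathbb E[(\varepsilon^2-r^2)\,\Phi\otimes\Phi]$ of $G_n$ tends to $C$ in trace norm.

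The map $Ja=\mathbb E[a\varepsilon\Phi]$, from $L^2$ of the null law to $\mathcal H$, satisfies $JJ^*=C$, while $J^*J$ has kernel $\tilde h_p$. So $C$ and $\tilde h_p$ have the same nonzero eigenvalues.

Work in an eigenbasis of $C$, and let $G$ have coordinates $\sqrt{\mu_j}A_j$. By the Lindeberg–Feller theorem, the first $j_0$ coordinates of $G_n$ converge in law to those of $G$. The mean squared norm of the other coordinates tends to $\sum_{j>j_0}\mu_j$, which vanishes as $j_0\to\infty$. Hence $G_n\to_dG$, and (S.5) gives
$$Q_n\to_d\|G+m\|^2=\sum_j\mu_jA_j^2+2\langle G,m\rangle+\mathbb E[R\,\tilde k_p\,R'].$$
This proves (i) and (iii), with $B_p=\langle G,m\rangle$.

*Step 3: Consistency.* Since $|\hat\varepsilon-\varepsilon|\le M\|\hat\theta-\theta^*\|$, (S.2) and (S.3) give $Q_n/n\to_p\|\mathbb E[\varepsilon\Phi]\|^2$. Put $v=\Gamma^{-1}\mathbb E[gr]$ and $u=r-v^\top g$. Then $\mathbb E[ug]=0$ and $\mathbb E[\varepsilon\Phi]=\mathbb E[u\phi]$.

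Suppose the limit is zero. Then $\mathbb E[u\mid W]=0$ by Assumption 3.2(iv). Since $r$ is a function of $W$,
$$\mathbb Eu^2=\mathbb E[ur]-v^\top\mathbb E[ug]=0.$$
Thus $\mathbb E[\varepsilon\mid W]=r=v^\top g$, which is excluded. So the limit is positive, and (ii) follows. ∎

**Proof of Theorem 3.2.** The argument is the same under the null and under a fixed alternative. Given the data, $\sqrt n\,\mathbb E_n[V^b(\hat\varepsilon\hat f-\varepsilon f)]$ has mean squared norm
$$\mathbb E_n\|\hat\varepsilon\hat f-\varepsilon f\|^2\le\mathbb E_n\big(M^2\|\hat\theta-\theta^*\|+|\varepsilon|M\|\hat\theta-\theta^*\|^{1/2}\big)^2\to_p0.$$
By (S.3), $Q_n^b=\|\sqrt n\,\mathbb E_n[V^b\varepsilon\Phi]\|^2+o_p(1)$. The pair $(V^1\varepsilon\Phi,V^2\varepsilon\Phi)$ is centered with covariance $C\oplus C$. As in Step 2, $(Q_n^1,Q_n^2)$ converges in law to two independent copies of $\|G\|^2$, where $G\sim N(0,C)$.

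Let $H$ be the distribution function of $\|G\|^2$, and let $\hat H$ be the empirical distribution function of the replicates. The replicates are exchangeable, so $\mathbb E\hat H(t)\to H(t)$ and $\mathbb E[\hat H(t)^2]\to H(t)^2$ at continuity points of $H$. Hence $\hat H(t)\to_pH(t)$ there.

A nonnegative combination of independent $\chi^2_1$ variables is either zero or continuously distributed with a half-line as its support. Its $(1-\alpha)$ quantile is therefore unique, and $c^*_{B,\alpha}$ converges to it in probability. Theorem 3.1(i) and (ii) now give the rejection probabilities. ∎

## S2 Additional Results

### S2.1 Estimated Gaussian scale

Let $Q_n(\tau)$ be the statistic for the kernel $\exp(-\|w-w'\|^2/\tau)$. We show that Theorems 3.1 and 3.2 remain true when a fixed scale $\sigma>0$ is replaced by any $\hat\sigma\to_p\sigma$.

Write $\hat W_j=(X_j,P(Z_j;\hat\gamma))$, and let $\nu_\tau$ be the $N(0,2\mathbf I/\tau)$ density. Then
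$$Q_n(\tau)=n^{-1}\int\Big|\sum_j(\hat{\boldsymbol\Pi}\hat{\boldsymbol\varepsilon})_j\exp(\mathrm it^\top\hat W_j)\Big|^2\nu_\tau(t)\,dt.$$
For $|\tau-\sigma|\le\sigma/2$, the derivative $|\partial_\tau\nu_\tau(t)|$ is at most a constant times $(1+\|t\|^2)\exp(-\sigma\|t\|^2/8)$. It is therefore at most $c\,\nu_{\sigma/4}(t)$ for some constant $c$. With probability tending to one,
$$|Q_n(\hat\sigma)-Q_n(\sigma)|\le c\,|\hat\sigma-\sigma|\,Q_n(\sigma/4).$$
The right side is $o_p(1)$ in cases (i) and (iii) by (S.5), and $o_p(n)$ in case (ii) by Step 3. The same bound is $o_p(1)$ for each bootstrap replicate. This proves the claim.

The median of the $\|\hat W_i-\hat W_j\|^2$ is such a $\hat\sigma$ whenever $\|W-W'\|^2$ has a unique median $\sigma>0$. Indeed, by Chebyshev's inequality, the fraction of pairs with $\|W_i-W_j\|^2\le t$ converges to its mean. For each $\rho>0$, the fraction of indices with $\|\hat W_i-W_i\|>\rho$ tends to zero.

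### S2.2 Scope of the consistency claim

The two examples share a design. Let $Z=(Z_1,Z_2)$ be uniform on $\{1/4<z_2<z_1<3/4\}$, and let $U_D$ be uniform and independent of $Z$. Put $P=Z_1$, $Y(0)=0$ and $Y(1)=2U_D$. The MTE is $2u$, so $H_0$ fails and $\mathbb E[Y\mid Z]=Z_1^2$. Take a Gaussian kernel and $\hat\theta\equiv\theta^*$.

Suppose $r=\mathbb E[\varepsilon\mid Z]$ lies in the span of the scores. Then $\hat{\boldsymbol\Pi}\hat{\boldsymbol\varepsilon}=\hat{\boldsymbol\Pi}\boldsymbol\eta$. Since $\mathrm{Var}(Y\mid Z)\le1$, we get $\mathbb EQ_n\le n^{-1}\mathbb E\operatorname{tr}\hat{\mathbf K}=1$, so $Q_n$ does not diverge. In both examples this happens although $\mathbb E[\varepsilon\mid W]$ lies outside that span.

**Example 1** (Incorrect first stage). Take no covariates, $\mu_d=\beta_d$, $P(Z;\gamma)=Z_2+\gamma Z_1^2$ and $\theta^*=(0,1,0)$. The scores span $\{1,Z_2,Z_1^2\}$, and $r=Z_1^2-Z_2$ lies in this span. However, $\mathbb E[\varepsilon\mid P]=Z_1^2-Z_1/2-1/8$ does not. Nor does $\mathbb E[\varepsilon\mid P(Z;\gamma^*)]$, which contains the term $Z_2^2/3$.

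**Example 2** (Directional statistic). Take $X=Z_2$, $\mu_d=\beta_{d1}+\beta_{d2}X^3$ and $P(Z;\gamma)=Z_1+\gamma Z_1^2$. Let $\theta^*$ have $\gamma^*=0$ and $\mu_d=d+X^3$. The scores span $\{1,P,P^2,X^3,PX^3\}$, and $r=P^2-P-X^3$ lies in this span. However, $\mathbb E[\varepsilon\mid P]$ is a cubic polynomial in $P$, so it does not.
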